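# Hidden Batteries in Crowdsourcing: Online Dispatch with Unknown Budgets Cannot Reach 1 − 1/e

Claude

*Autonomous unpublished manuscript*

***Abstract*—A crowdsourcing platform drains the batteries of the workers that it selects, and it may learn the size of a battery only when the worker quits. We study what this ignorance costs against the offline optimum. We assume that profit is proportional to energy, that energy costs are known at dispatch, that subtasks are small relative to batteries, and that the input is arbitrary but fixed in advance. The problem is then Adwords with unknown budgets. With visible batteries, the optimal competitive ratio is $1-1/e$. We prove that with hidden batteries every online dispatcher, however randomized or adaptive, falls short of $1-1/e$ by an absolute constant. The constant is very small, and we do not compute it. We also give a dispatcher whose ratio approaches $0.5661\ldots$, the root of $x+x^2+x^4+x^8+\cdots=1$, whereas the best guarantee known to us was $0.522$. Finally, dispatchers that rank workers by fixed i.i.d. multipliers in $(0,1]$ cannot exceed $(\sqrt5-1)/2$. The exact optimal ratio remains open.**

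## I. Introduction

Crowdsourced video analytics cuts each video into subtasks and runs them on the phones of recruited workers. Chen *et al.* [1] designed a dispatcher for this setting and compared it with the offline optimum. In their model, workers are paid by energy, the energy depends on both the video and the device, and a low battery is a reason for a worker to leave. Their analysis takes the lifespans as given. However, if batteries end lifespans, then the dispatcher causes the departures itself, and an offline optimum would arrange different ones. Accounting for this raises three challenges.

First, a decision changes the future worker set. Energy spent now may be needed for a later video that no other phone supports.

Second, the usual remedy is unavailable. The optimal rule for visible batteries discounts each worker by the fraction of its battery already spent [2], and this fraction cannot be observed.

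Third, a battery can be measured only by draining it. While the dispatcher feeds one worker, it learns nothing about the others.

Existing works leave the combined effect unresolved. When profit is proportional to energy, the problem is Adwords with unknown budgets [4, 5]. If every energy cost factors into a workload and a device coefficient, then $1-1/e$ is achievable without seeing the batteries [4, 5]. For general costs, Udwani [4] obtained $0.522$, and Liang *et al.* [6] showed that the family of algorithms he used cannot exceed $0.624$. To our knowledge, it was open whether some other algorithm reaches $1-1/e$.

In this paper, we prove three results for energy-proportional profit and small subtasks:

- No online dispatcher reaches $1-1/e$, even in the limit. One worker whose costs do not factor is enough (Theorem 1).
- A simple randomized dispatcher has a ratio approaching $0.5661\ldots$ (Theorem 2).
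- Fixed i.i.d. multipliers in $(0,1]$ cannot exceed $0.6180\ldots$ (Theorem 3).

The first result is the main one. We show that a dispatcher with ratio $1-1/e$ may start using a certain worker only with small probability. Having started, it must send that worker almost everything for a while. It therefore cannot inspect the other batteries, although they determine whether it should stop.

## II. System Model

### A. Preliminary Case Study

Take two phones, each with enough battery for one video. The first video runs on either phone. The second runs on only one of them, chosen by a fair coin. The offline optimum completes both videos, while any online dispatcher completes at most $3/2$ in expectation. This holds however finely the videos are cut. The regret is thus a constant fraction of the optimum, so we measure performance by a ratio.

### B. System Settings and Models

TABLE I. MAJOR NOTATIONS

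| Symbol | Description |
|---|---|
| $b_{t,n}$ | Value of subtask (or video) $t$ on worker $n$ |
| $B_n$ | Hidden battery of worker $n$, in units of value |
| $L_n$ | Profit earned from worker $n$, also called its load |
| $\kappa$ | Upper bound on $b_{t,n}/B_n$ over all subtasks and workers |
| $\Gamma$ | $1-1/e$ |

**Subtasks:** Subtasks arrive one at a time, and subtask $t$ reveals a value $b_{t,n}\ge0$ for every worker $n$. The value is the energy consumed, multiplied by the platform's fixed margin on that worker. It is zero if the worker is absent or cannot meet the required accuracy. The dispatcher sends the subtask to one live worker or declines it. We impose no long-term accuracy constraint.

**Batteries:** Sending $t$ to $n$ earns the smaller of $b_{t,n}$ and the remaining battery, and drains the same amount. A worker dies when its battery is empty. The dispatcher observes deaths and has no other information about the batteries.

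**Videos:** A video with value vector $b$ is a run of $J$ identical subtasks, each with value vector $b/J$.

**Factoring costs:** An instance is *rank one* if $b_{t,n}\in\{0,p_tw_n\}$ for some numbers $p_t$ and $w_n$.

Some link between profit and energy is needed. If a worker's margin can vary without bound, no constant ratio is possible even with one visible battery, as in one-way trading [10].

### C. Problem Formulation

The offline optimum $\mathrm{OPT}$ knows all values and batteries. It is at most the value $\mathrm{LP}$ of

$$\mathbb P_1:\quad\max_{x^*\ge0}\ \sum_{t,n}x^*_{t,n}b_{t,n}\quad\text{s.t.}\quad\sum_nx^*_{t,n}\le1\ \ \forall t,\qquad\sum_tx^*_{t,n}b_{t,n}\le B_n\ \ \forall n.$$

Instances do not depend on the dispatcher's random choices. Let $\rho(\kappa)$ be the supremum, over all randomized online dispatchers, of the worst-case ratio $\mathbb E[\mathrm{ALG}]/\mathrm{OPT}$ on instances with parameter $\kappa$. Here $\mathrm{ALG}=\sum_nL_n$. We study

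$$\rho^*=\lim_{\kappa\to0}\rho(\kappa)=\sup_{\kappa>0}\rho(\kappa).$$

## III. Online Algorithm Design

### A. Dispatch upon Static Multipliers

A *static* dispatcher draws i.i.d. multipliers $a_n\in(0,1]$ once. It sends each subtask to the live worker with the largest positive priority $a_nb_{t,n}$, breaking ties by the smallest label. This is the perturbed greedy rule of [7], which [4, 5] applied to unknown budgets. Only our distribution of multipliers is new.

### B. Choice of Multipliers

Let $\lambda=0.5661\ldots$ be the root in $(0,1)$ of $\sum_{k\ge0}\lambda^{2^k}=1$, and put $\lambda_k=\lambda^{2^k}$. Apart from a truncation, each multiplier is drawn with probability equal to itself.

> **Algorithm 1: Repeated-Squaring Dispatch**
>
> **Input:** an integer $K\ge1$
>
> 1. When worker $n$ first appears, draw $a_n=\lambda_k$ with probability $\lambda_k$ for $0\le k<K$, and $a_n=\lambda_K$ otherwise.
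> 2. Send each subtask $t$ to the live worker with the largest positive $a_nb_{t,n}$, if there is one.
> 3. Remove a worker when it dies.

## IV. Performance Analysis

Lemma 1 converts the ratio $\Gamma$ into linear inequalities. Lemmas 2–4 apply them to three battery configurations, and the conclusions contradict each other, which gives Theorem 1. Lemmas 5 and 6 give Theorem 2.

**Preliminaries:** For $h\in[0,1]$ and $s\in(0,1]$, define

$$\theta(h)=1-e^{h-1},\qquad c(h)=\frac1e-(1-h)e^{h-1},\qquad u(s)=1-\frac1{es}.$$

Then $\theta(0)=\Gamma$, $c(0)=0$, $c'(h)=he^{h-1}$, and $u(e^{-h})=\theta(h)$. Moreover,

$$h\,\theta(h)+c(h)=\int_0^h\theta(y)\,dy.\tag{1}$$

An *extended instance* consists of batteries and a sequence of videos, where each video $t$ also shows an *outside option* $o_t\ge0$. Let $x_t$ be the fraction of video $t$ that the dispatcher sends to workers.

An *audit* consists of an extended instance, a set $\mathcal H$ of *held* workers with levels $h_n\in[0,1]$, and a *benchmark*. The benchmark is a feasible fractional assignment $x^*$ of the videos that uses no held worker. The *score* of the audit is

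$$S=\sum_{n\notin\mathcal H}\mathbb EL_n+\sum_{n\in\mathcal H}\big[\theta(h_n)\mathbb EL_n+c(h_n)B_n\big]-\sum_to_t\,\mathbb Ex_t-\sum_{t,n}x^*_{t,n}(\Gamma b_{t,n}-o_t).\tag{2}$$

The coefficient of $\mathbb EL_n$ in (2) is called the *weight* of worker $n$.

**Lemma 1.** *Suppose that $\rho^*\ge\Gamma$. For every finite family of audits and every $\xi>0$, there are a granularity $J$ and a single online dispatcher with $S\ge-\xi$ on the whole family. This dispatcher sees only the values, the outside options and the deaths.*

*Proof.* See Appendix A, via simulation by ordinary instances. □

**The hard input:** Fix a small $\tau>0$ with $1/\tau$ an integer, and set

$$\varepsilon=\tau/100,\qquad M=100/\varepsilon.$$

Next choose, in this order, a large integer $H$, a small $\beta>0$, a large multiple $m$ of $2/\tau$, and a small $\xi>0$. We write $o(1)$ for terms that these choices make arbitrarily small while $\tau$ stays fixed. Constants in $O(\cdot)$ are absolute.

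There is one worker $A$ and a *pool* of $m$ workers. The pool is placed in positions $1,\dots,m$ by a uniformly random permutation. The videos come in two stages.

- *Warm-up.* For $i=0,\dots,H$, a video has value $\beta$ for $A$ only. Its outside option is $\beta\theta(y_i)$, where $y_i=i\varepsilon/H$.
- *Rounds.* For $r=1,\dots,m/2$, a video has value $1/m$ for the positions $r,\dots,m$ and value $v_r/m$ for $A$, where
$$s_r=\frac{m-r+1}{m},\qquad v_r=\frac{u(s_r)}{\theta(\varepsilon)}\in[0.4,\,1.01].$$
Its other values and its outside option are zero.

Rounds $r\le m_1:=\tau m$ are *early*, and the others are *late*. The $M$ positions $r_0,\dots,m_1$, where $r_0=m_1-M+1$, are *special*. The same videos are used in three worlds.

TABLE II. BATTERIES IN THE THREE WORLDS

| World | Worker $A$ | Special positions | Other positions |
|---|---|---|---|
| 0 | $\beta$ | $1/m$ | $1/m$ |
| 1 | $1$ | $1/m$ | $1/m$ |
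| 2 | $1$ | $1$ | $1/m$ |

Let $f_r$ be the fraction of round $r$ sent to $A$, and put

$$X_1=\frac1m\sum_{r\le m_1}f_r,\qquad X_2=\frac1m\sum_{r>m_1}f_r.$$

We write $\mathbb E_w$ and $\mathbb P_w$ for world $w$, averaging over the permutation as well. Appendices B–D specify finitely many audits for each permutation, and none of them depends on the dispatcher. Lemmas 2–4 hold for any dispatcher with $S\ge-\xi$ on all these audits.

**Lemma 2.** *In world 0, $\ \mathbb E_0L_A/\beta\le\varepsilon(1+\tau)+o(1)$.*

*Proof.* See Appendix B, by stopping the warm-up at every step. □

**Lemma 3.** *In world 1, $\ \mathbb E_1X_1\ge\varepsilon\tau(1-O(\tau))-o(1)$ and $\mathbb E_1[X_1+X_2]\ge0.14\,\varepsilon-o(1)$.*

*Proof.* See Appendix C, where the benchmark uses $A$. □

**Lemma 4.** *In world 2, $\ \mathbb E_2X_2\le0.06\,\varepsilon+o(1)$.*

*Proof.* See Appendix D, where the benchmark uses a special position. □

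**Fluid runs:** To analyze Algorithm 1, spread each subtask over one unit of time and apply the priority rule at every instant. Let $z(\sigma)$ be the winning priority at time $\sigma$, or zero if no worker is served.

**Lemma 5.** *Fix the multipliers, and compare the fluid runs with batteries $0\le B_n\le B'_n$ for all $n$. Then $z'\ge z$ at all times, and $L'_n-L_n\le B'_n-B_n$ for all $n$.*

*Proof.* See Appendix E. □

**Lemma 6.** *The fluid run of a static dispatcher with multiplier $a$ has expected profit at least*

$$\mathrm{LP}\cdot\inf_{U\ge0}\Big\{U+\mathbb E\min\big(1-a,\ (1-U/a)^+\big)\Big\}.$$

*Proof.* See Appendix F. Lemmas 5 and 6 are essentially Udwani's [4], and we prove them for completeness. □

**Theorem 1.** *There is an absolute constant $\delta>0$ such that $\rho(\kappa)\le1-1/e-\delta$ for every $\kappa>0$. This remains true on instances that become rank one when a single worker is deleted.*

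*Proof.* See Appendix G, combining Lemmas 1–4. □

**Theorem 2.** *On every instance with parameter $\kappa$, Algorithm 1 satisfies*

$$\mathbb E[\mathrm{ALG}]\ge\frac{\lambda-\lambda_{K+1}}{1+\kappa/\lambda_K}\cdot\mathrm{OPT}.$$

*Consequently, $\rho^*\ge\lambda>0.5661$.*

*Proof.* See Appendix H, combining Lemmas 5 and 6. □

**Theorem 3.** *For every $\kappa>0$, every static dispatcher has ratio at most $(\sqrt5-1)/2$, and Algorithm 1 has ratio at most $\lambda$.*

*Proof.* See Appendix I. □

## V. Result Analysis

Our results are worst-case statements, and we report no experiments. Table III compares them with the earlier bounds known to us.

TABLE III. RATIOS WITH HIDDEN BATTERIES AS $\kappa\to0$

| Quantity | Earlier | This paper |
|---|---|---|
| Upper bound, all dispatchers | $1-1/e$ [2] | $1-1/e-\delta$ |
| Upper bound, static dispatchers | $0.624$ [6] | $0.6180\ldots$ |
| Achievable ratio | $0.522$ [4] | $0.5661\ldots$ |

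Hidden batteries with rank-one costs allow $1-1/e$, and so do visible batteries with general costs. Theorem 1 shows that the two difficulties together do not. The separation is qualitative, since the $\delta$ produced by our proof is extremely small.

The truncation in Theorem 2 costs little. With $K=4$ there are five multipliers, and $\lambda_5<2\cdot10^{-8}$. Theorem 3 shows that the limiting constant $\lambda$ is exact for Algorithm 1.

## VI. Related Work

### A. Dispatch with Learning

Chen *et al.* [1] combined Lyapunov optimization with the volatile bandits of Bnaya *et al.* [11] to choose workers and frame rates. Liu *et al.* [12] studied constrained dispatch with unknown arrival and reward distributions.

These works learn rewards and costs, which we take as known. They do not model departures caused by the dispatcher.

### B. Allocation with Visible Capacities

Karp, Vazirani and Vazirani [3] introduced Ranking and the random triangular instance on which our pool is based. Mehta *et al.* [2] obtained the optimal ratio $1-1/e$ for small bids and known budgets. Aggarwal *et al.* [7] introduced perturbed greedy, and Devanur, Jain and Kleinberg [8] gave the gain-splitting analysis behind Lemma 6. Patton [13] obtained $1-1/e$ for concave objectives with diminishing returns.

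For general values, these guarantees use knowledge of the capacities or of the objective.

### C. Allocation with Hidden Capacities

Matching with stochastic rewards [9] can be viewed as allocation with hidden random budgets of known distribution. Vazirani [5] and Udwani [4] studied arbitrary unknown budgets, and Udwani showed that deterministic algorithms cannot beat $1/2$.

Liang *et al.* [6] proved that only one perturbation function attains $1-1/e$ in vertex-weighted matching, and that no perturbation function attains it with unknown budgets. Lemma 2 plays the role of their uniqueness result, but for arbitrary algorithms. We also borrow from their counterexample the idea of one large bidder whose values track a draining pool. The randomly stopped sequences in Appendix A follow the lower bounds for one-way trading [10].

The bound in [6] concerns one family of algorithms. Theorem 1 covers all of them, through a comparison of worlds that the dispatcher cannot afford to distinguish.

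## VII. Conclusion

With energy-proportional profit and small subtasks, the optimal ratio under hidden batteries satisfies $0.5661<\rho^*<1-1/e$. Battery reports therefore have a worst-case value that no dispatch rule can replace. It remains open to determine $\rho^*$, and to decide whether adaptive multipliers beat static ones.

## Appendix

### A. Proof of Lemma 1

Let $D$ be a large integer.

*Step 1: audits with no held workers.* We replace the outside options by ordinary workers. Take a video $t$ with $o_t>0$, and put $v=o_t/\Gamma$. Add a private group of $N=D^2$ workers, each with battery $v/D$ and with value $v$ for video $t$. Order the group uniformly at random, independently of the other groups. After all the original videos, append for $k=D+1,\dots,N$ a video of value $v/D$ for the group's positions $k,\dots,N$.

Let $g_0$ be the group's expected profit from video $t$, and let $g_k$ be its expected profit from appended video $k$. Given the history, position $N$ is uniform among the group members eligible for the current video. Its battery therefore gives

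$$\frac{g_0}{N}+\sum_{k>D}\frac{g_k}{N-k+1}\le\frac vD.$$

Multiply by $N/e$ and use $0\le g_k\le v/D$ to obtain

$$g_0+\sum_{k>D}g_k\le\Gamma g_0+\frac{Dv}{e}+\frac vD\sum_{i=1}^{N-D}u(i/N)^+=\Gamma g_0+\Gamma(D-1)v+O(v/D).$$

The last step uses $\int_0^1u^+=1-2/e$ and $\int_{1-1/D}^1u=\Gamma/D+O(D^{-2})$. Also, $\Gamma g_0\le o_t(1-\mathbb Ex_t)$.

An offline solution can give appended video $k$ to position $k$, and spread the unassigned part of video $t$ over positions $1,\dots,D$. It earns $(D-1)v+(1-\sum_nx^*_{t,n})v$ from the group. Summing over the groups, the resulting ordinary instances satisfy

$$\mathbb E[\mathrm{ALG}-\Gamma\cdot\mathrm{LP}]\le S+O\Big(\sum_to_t/D\Big).$$

Fix $D$ so that the last term is at most $\xi/2$ for every audit. We now have finitely many ordinary instances, which we pad to a common worker set. As $J\to\infty$, their parameter $\kappa$ tends to zero. Also $\mathrm{OPT}\to\mathrm{LP}$, by rounding fractions down to multiples of $1/J$. Since $\rho^*\ge\Gamma$, for some $J$ one dispatcher has $\mathbb E[\mathrm{ALG}]\ge\Gamma\cdot\mathrm{LP}-\xi/2$ on all of them.

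Run this dispatcher on an extended instance, simulating the private groups internally. This is possible online, because each group is determined by the visible number $o_t$. It gives $S\ge-\xi$.

*Step 2: held workers.* Take a held worker with battery $B$, level $h$ and load $L$. Append a *ladder* of videos $i=0,\dots,D$. Video $i$ has value $B$ for this worker only, and outside option $B\theta(\ell_i)$, where $\ell_i=h+i(1-h)/D$. Cut the ladder at a random point, so that video $i$ is present with probability $e^{h-\ell_i}$. The ladders of different workers are cut independently and concatenated.

Let $g_i$ be the expected profit from video $i$, given that it is present. The dispatcher cannot foresee the cut, so $g_i$ is also its expected profit from that video on the uncut ladder. Hence $\sum_ig_i\le B-\mathbb EL$. Net of the outside options, the ladder adds at most

$$\sum_ie^{h-\ell_i}\big(1-\theta(\ell_i)\big)g_i\le e^{h-1}(B-\mathbb EL)$$

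to the expected score.

Let the benchmark give this worker the last video present, whose level we call $\ell$. This subtracts $B(\mathbb Ee^{\ell-1}-1/e)$ from the expected score, and

$$\mathbb Ee^{\ell-1}=e^{h-1}\Big(1+D\big(1-e^{-(1-h)/D}\big)\Big)=(2-h)e^{h-1}-O(1/D).$$

The worker's total contribution is therefore at most

$$\mathbb EL+e^{h-1}(B-\mathbb EL)-B\big((2-h)e^{h-1}-1/e\big)+O(B/D)=\theta(h)\mathbb EL+c(h)B+O(B/D).$$

Choose $D$ so that these errors total at most $\xi/2$ in each audit. Then apply Step 1, with tolerance $\xi/2$, to the finitely many audits with ladders appended and no held workers. Averaging over the cuts proves the lemma. □

### B. Proof of Lemma 2

We first record a symmetry. In worlds 0 and 1, given the history through round $r$, the workers in positions $r,\dots,m$ are in uniformly random order. The same holds in world 2 for $r>m_1$. Let $P_r$ be the pool's profit in round $r$, so that

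$$P_r\le(1-f_r)/m.\tag{3}$$

When we average (2) over permutations, $\mathbb EP_r$ is therefore multiplied by the mean weight of positions $r,\dots,m$.

In world 0, let $\beta q_i$ be the expected profit of $A$ from warm-up video $i$. Let $\beta q'$ be its expected profit from the rounds, and put $q=q'+\sum_iq_i=\mathbb E_0L_A/\beta$.

*Audits of the warm-up.* Stop after warm-up video $k$, hold no worker, and let the benchmark give video $k$ to $A$. This yields

$$R_k:=\sum_{i\le k}e^{y_i-1}q_i\ \ge\ e^{y_k-1}-1/e-\xi/\beta.$$

Summation by parts gives

$$\sum_i\big(\theta(y_i)-\theta(\varepsilon)\big)q_i=\sum_{k<H}R_k\big(e^{\varepsilon-y_k}-e^{\varepsilon-y_{k+1}}\big)\ge\int_0^\varepsilon\Big(e^{y-1}-\frac1e\Big)e^{\varepsilon-y}dy-o(1)=c(\varepsilon)-o(1).\tag{4}$$

*Audit of the whole input.* Let the benchmark give round $r$ to position $r$. Hold the positions above $m/2$ at level $\ln2$, and hold $A$ at level $h=\varepsilon(1+\tau)$.

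The mean weight of positions $r,\dots,m$ is $1-(2/e)/(2s_r)=u(s_r)$. The pool's constant terms in (2), including the benchmark, add up to

$$\frac{c(\ln2)}2-\frac\Gamma2=-\int_{1/2}^1u(s)\,ds.$$

By (3) and $u(s_r)=\theta(\varepsilon)v_r$, the pool thus contributes

$$\sum_ru(s_r)\big(\mathbb E_0P_r-1/m\big)+O(1/m)\le-\theta(\varepsilon)\beta q'+O(1/m).$$

Dividing the score by $\beta$, we get

$$\theta(h)q+c(h)-\sum_i\theta(y_i)q_i-\theta(\varepsilon)q'\ge-o(1).$$

Together with (4), this gives

$$\big(\theta(\varepsilon)-\theta(h)\big)\,q\le c(h)-c(\varepsilon)+o(1).$$

Since $c'(y)=-y\theta'(y)$, we have $c(h)-c(\varepsilon)\le h\,(\theta(\varepsilon)-\theta(h))$. Hence $q\le h+o(1)$. □

### C. Proof of Lemma 3

In worlds 1 and 2, worker $A$ never dies, and the warm-up contributes at most $(H+1)\beta=o(1)$ to any score below.

In world 1, stop after round $j\in\{m_1,m/2\}$, and let the benchmark give all $j$ rounds to $A$. Put

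$$\eta_r=\sum_{i\le r}\frac1{ms_i}=-\ln s_r+O(1/m),\qquad\eta_0=0,$$

and hold each position $p$ at level $h_p=\eta_{\min(p,j)}\le\ln2$.

Suppose first that $P_r=1/m$ in every round. By symmetry, position $p$ would have expected load $h_p/m$. By (1), the pool would then contribute

$$\frac1m\sum_p\int_0^{h_p}\theta=\sum_{r\le j}s_r\int_{\eta_{r-1}}^{\eta_r}\theta=\frac1m\sum_{r\le j}u(s_r)+O(1/m).$$

The actual contribution is affine in the numbers $\mathbb E_1P_r$. Each coefficient is at least $\theta(\eta_j)=u(s_j)-O(1/m)>0$. By (3), the actual contribution is at most

$$\frac1m\sum_{r\le j}u(s_r)-\frac{u(s_j)}m\sum_{r\le j}\mathbb E_1f_r+o(1).$$

Now add the profit of $A$ and subtract the benchmark term. Using $u(s_r)=\theta(\varepsilon)v_r$ and $\Gamma-\theta(\varepsilon)\ge\varepsilon/e$, we obtain

$$\frac1m\sum_{r\le j}\big(v_r-u(s_j)\big)\mathbb E_1f_r\ \ge\ \frac\varepsilon e\cdot\frac1m\sum_{r\le j}v_r-o(1).\tag{5}$$

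For $j=m_1$, we have $v_r=1+O(\tau)$ and $v_r-u(s_j)=1/e+O(\tau)$. This proves the first claim.

For $j=m/2$, we have $v_r-u(s_j)\le1$ and

$$\frac1m\sum_rv_r\ge\frac1\Gamma\int_{1/2}^1u=\frac{1/2-(\ln2)/e}{\Gamma}>0.387.$$

Since $0.387/e>0.14$, the second claim follows. □

### D. Proof of Lemma 4

In world 2, let the benchmark give every early round to position $m_1$, whose battery is $1$. Let it give each late round $r$ to position $r$. Hold $A$ and the positions below $m_1$ at level $0$. Hold the positions above $m/2$ at level $h=\ln(2(1-\tau))$.

*Late rounds.* For $r>m_1$, the mean weight of positions $r,\dots,m$ is $\tilde u(s_r)$, where

$$\tilde u(s)=1-\frac{1-\tau}{es}.$$

The constant terms, apart from the benchmark's early rounds, add up to

$$\frac{c(h)}2-\Gamma\Big(\frac12-\tau\Big)=-\int_{1/2}^{1-\tau}\tilde u(s)\,ds.$$

By (3), these terms and the pool's late profit together contribute at most $-\frac1m\sum_{r>m_1}\tilde u(s_r)\mathbb E_2f_r+o(1)$.

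*Early rounds.* The positions below $m_1$ have weight $\Gamma$. The positions above $m_1$ are exchangeable throughout the early rounds, and their mean weight is $\tilde u(1-\tau)=\Gamma$. Position $m_1$ has weight $1$. The $M$ special positions are exchangeable through round $r_0$, so the expected load of position $m_1$ is at most $\tau/M+M/m$. The pool's early profit, net of the benchmark term $\Gamma\tau$, therefore contributes at most $-\Gamma\,\mathbb E_2X_1+\tau/M+o(1)$.

Adding worker $A$, whose weight is $\Gamma$, gives

$$\frac1m\sum_{r\le m_1}(\Gamma v_r-\Gamma)\mathbb E_2f_r+\frac1m\sum_{r>m_1}\big(\Gamma v_r-\tilde u(s_r)\big)\mathbb E_2f_r+\frac\tau M\ge-o(1).\tag{6}$$

For small $\tau$,

$$\Gamma v_r=u(s_r)+\big(\Gamma-\theta(\varepsilon)\big)v_r\le u(s_r)+\varepsilon/2.$$

Since $\Gamma-u(s)\ge(1-s)/e$, the first sum in (6) is at most

$$\int_0^\infty(\varepsilon/2-y/e)^+dy+o(1)\le\varepsilon^2+o(1).$$

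Since $\tilde u(s)-u(s)\ge\tau/e$, each coefficient in the second sum is at most $\varepsilon/2-\tau/e\le-\tau/3$. Hence

$$\mathbb E_2X_2\le\frac{3\varepsilon^2}\tau+\frac3M+o(1)=0.06\,\varepsilon+o(1).\qquad\square$$

### E. Proof of Lemma 5

We claim that, at all times, every remaining battery is at least as large under $B'$ as under $B$. Divide time into finitely many intervals on which the subtask and both sets of live workers are constant. Suppose that the claim holds at the start of an interval.

Every worker that is live under $B$ is then live under $B'$. Thus the worker served under $B'$ is either dead under $B$, or is served under $B$ at the same rate. In both cases the claim persists through the interval.

The inclusion of the live sets gives $z'\ge z$. The claim at the final time gives $B'_n-L'_n\ge B_n-L_n$. □

### F. Proof of Lemma 6

In a fluid run, $\int z=\sum_na_nL_n$. Let $x^*$ solve $\mathbb P_1$, and view each $x^*_n$ as a function of time. Then

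$$\sum_nL_n\ge\sum_nG_n,\qquad G_n:=(1-a_n)L_n+\int x_n^*z.$$

Fix a worker $n$ with $V=\sum_tx^*_{t,n}b_{t,n}>0$, and fix the other multipliers. Let $z^0$ belong to the run in which $B_n$ is replaced by zero. Put $U=V^{-1}\int x^*_nz^0$, which does not depend on $a=a_n$. By Lemma 5, $z\ge z^0$, and restoring $n$ raises no other load. Therefore

$$aL_n\ge\int(z-z^0)\ge\int x_n^*(z-z^0).\tag{7}$$

If $n$ dies, then $L_n=B_n\ge V$, so $G_n\ge V(U+1-a)$.

If $n$ survives, then $z\ge ab_{t,n}$ throughout each subtask $t$. Hence $\int x_n^*z\ge V\max(a,U)$, and (7) gives $L_n\ge V(1-U/a)^+$. It follows that

$$G_n\ge V\big[(1-a)(1-U/a)^++U+(a-U)^+\big]=V\big[U+(1-U/a)^+\big].$$

Take the smaller of the two bounds, average over the multipliers, and sum over $n$. □

### G. Proof of Theorem 1

Suppose that $\rho^*\ge\Gamma$. Apply Lemma 1 to the audits of Appendices B–D, and run the resulting dispatcher in all three worlds with the same permutation and random bits.

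In world 1, let $F$ be the event that the load of $A$ reaches $\beta$. Let $F_1\subseteq F$ be the event that this happens by the end of round $r_0$.

*Worker $A$ is rarely started.* The runs in worlds 0 and 1 agree until the load of $A$ reaches $\beta$. By Lemma 2,

$$\mathbb P_1(F)\le\varepsilon(1+\tau)+o(1).\tag{8}$$

*Once started, it receives almost every early round.* Since $v_r\ge0.4$, we have $X_1=o(1)$ outside $F_1$, and $X_1+X_2=o(1)$ outside $F$. Lemma 3 thus gives

$$\mathbb E_1[X_1\mathbf 1_{F_1}]\ge\varepsilon\tau(1-O(\tau))-o(1).$$

Let $Y=\sum_{r\le m_1}P_r$, so that $0\le Y\le\tau-X_1$. Comparing the last display with (8), we obtain

$$\mathbb P_1(F\setminus F_1)\le O(\varepsilon\tau)+o(1),\qquad\mathbb E_1[Y\mathbf 1_{F_1}]\le O(\varepsilon\tau^2)+o(1).\tag{9}$$

Also, $\mathbb E_1X_1\le\tau\,\mathbb P_1(F)+o(1)$. The second part of Lemma 3 now yields

$$\mathbb E_1X_2\ge0.14\,\varepsilon-O(\varepsilon\tau)-o(1).\tag{10}$$

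*The special batteries then go unnoticed.* Let $Z$ be the event that some special worker dies in world 1. Given the history through any round $r\in[r_0,m_1]$, each pool worker eligible for that round is special with probability at most $M/(m-m_1)\le2M/m$. This history also determines $F_1$.

Apply this bound at $r_0$ to the load placed through round $r_0$, and at each later early round to the load placed in that round. Special workers receive no late load. Their total load $L_{\rm sp}$ therefore satisfies

$$\mathbb E_1[L_{\rm sp}\mathbf 1_{F_1}]\le\frac{2M}m\,\mathbb E_1[Y\mathbf 1_{F_1}].$$

On $Z$ we have $L_{\rm sp}\ge1/m$. Since $M\tau=10^4$, inequality (9) gives

$$\mathbb P_1(Z\cap F_1)\le2M\,\mathbb E_1[Y\mathbf 1_{F_1}]\le O(\varepsilon\tau)+o(1).\tag{11}$$

*Contradiction.* Outside $Z$, the runs in worlds 1 and 2 are identical. As $X_2\le1$, inequalities (9)–(11) give

$$\mathbb E_2X_2\ge\mathbb E_1X_2-\mathbb P_1(Z\cap F_1)-\mathbb P_1(F\setminus F_1)-o(1)\ge0.14\,\varepsilon-O(\varepsilon\tau)-o(1).$$

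Choose $\tau$ so that the $O(\varepsilon\tau)$ term is below $0.01\varepsilon$. Then choose $H,\beta,m,\xi$ so that the $o(1)$ terms here and in Lemma 4 are each below $0.01\varepsilon$. We get $0.12\,\varepsilon\le\mathbb E_2X_2\le0.07\,\varepsilon$, which is false. Hence $\delta:=\Gamma-\rho^*$ is positive.

*The restricted class.* We used the assumed ratio only on the ordinary instances that Appendix A builds from our audits. Delete $A$ from any of them, and give every pool worker the coefficient $w_n=1$. Each video has at most one positive value on the pool, which we take as $p_t$.

Each private group is attached to a single warm-up or ladder video. If that video has no positive pool value, set its $p_t$ to $1$. In either case, this video fixes a common coefficient for the group. The group's appended videos involve no other workers, so their factors $p_t$ can be chosen to match. The instance is thus rank one after deleting $A$, and the same contradiction applies to this class. □

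### H. Proof of Theorem 2

Algorithm 1 puts probability at least $\lambda_k$ on $\lambda_k$ for each $k\le K$. Since $\lambda_k^2=\lambda_{k+1}$,

$$\mathbb E\min\big(1-a,(1-U/a)^+\big)\ge\sum_{k=0}^K\min\big(\lambda_k-\lambda_{k+1},\ (\lambda_k-U)^+\big).$$

Term $k$ is the length of the part of $(\lambda_{k+1},\lambda_k]$ that lies above $U$. The sum is therefore at least $\lambda-\lambda_{K+1}-U$. By Lemma 6, the loads $L_n$ of the fluid run satisfy

$$\mathbb E\sum_nL_n\ge(\lambda-\lambda_{K+1})\,\mathrm{LP}.\tag{12}$$

To pass to the actual run, fix the multipliers and let $\mathcal D$ be the set of workers that die in it. For $n\in\mathcal D$, let $B'_n\in[B_n,(1+\kappa)B_n]$ be the total value of the subtasks sent to $n$. For the other workers, let $B_n'=B_n$. The fluid run with batteries $B'$ makes the same assignments as the actual run. With $L'_n$ denoting its loads,

$$\mathrm{ALG}=\sum_{n\in\mathcal D}B_n+\sum_{n\notin\mathcal D}L'_n.$$

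Lemma 5 gives $\sum_na_nL'_n\ge\sum_na_nL_n$, and $L'_n\le L_n$ for $n\notin\mathcal D$. Thus

$$\lambda_K\sum_{n\notin\mathcal D}(L_n-L'_n)\le\sum_{n\in\mathcal D}a_n(L'_n-L_n)\le\kappa\sum_{n\in\mathcal D}B_n.$$

Since $L_n\le B_n$, it follows that $\sum_nL_n\le(1+\kappa/\lambda_K)\,\mathrm{ALG}$. Together with (12), this proves the bound. Letting $\kappa\to0$ and then $K\to\infty$ gives $\rho^*\ge\lambda$. □

### I. Proof of Theorem 3

Let $\mu=\mathbb Ea$, and fix $U,\zeta>0$. Take $T$ groups of $R$ workers, each worker with battery $U/(\mu R)$. Add a worker $A$ with battery $T+1$ and the smallest label.

For $k=1,\dots,T$, video $k$ has value $1$ for $A$ and value $(1+\zeta)^{k-j}$ for every worker of group $j$. Afterwards, each group worker gets a private video whose value equals its battery. Cut all the videos finely enough to meet $\kappa$. Then $\mathrm{OPT}=T(1+U/\mu)$, while $\mathrm{ALG}\le TU/\mu+L_A$.

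Condition on $a_A=\alpha$, and let $d(a)$ be the least integer with $a(1+\zeta)^{d(a)}>\alpha$. Consider a worker of group $j$ with multiplier $a$ and $j+d(a)=k$. It first outranks $A$ at video $k$, so its battery is then full. Its value for that video is at most $(1+\zeta)\alpha/a$.

Worker $A$ is served in video $k$ only after all such workers have died. Their deaths require a fraction of the video that is at least the sum of $aB_n/((1+\zeta)\alpha)$ over them. By the law of large numbers, as $R\to\infty$ this sum tends to

$$\frac{U}{(1+\zeta)\alpha\mu}\ \mathbb E\big[a\,\mathbf 1\{k-T\le d(a)\le k-1\}\big].$$

As $T\to\infty$, the expectation tends to $\mu$ uniformly over $\sqrt T\le k\le T-\sqrt T$. Apply bounded convergence over $\alpha$, and then let $\zeta\to0$. The ratio $\varrho$ of the dispatcher satisfies

$$\varrho\le\frac{U/\mu+\phi(U)}{U/\mu+1},\qquad\phi(U):=\mathbb E(1-U/a)^+.\tag{13}$$

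Taking $U=1$ shows that $\varrho<1$. Rearranging (13) gives $\phi(U)\ge\varrho-(1-\varrho)U/\mu$ for every $U>0$. Therefore

$$\frac\mu2=\int_0^\infty\phi(U)\,dU\ge\frac{\varrho^2\mu}{2(1-\varrho)}.$$

Hence $\varrho^2\le1-\varrho$, that is, $\varrho\le(\sqrt5-1)/2$.

For Algorithm 1, we have $\phi(\lambda)=0$ and $\mu\ge\sum_{k\ge0}\lambda_k^2=1-\lambda$. Taking $U=\lambda$ in (13) gives $\varrho\le\lambda/(\lambda+\mu)\le\lambda$. □
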